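# The Complexity of Local Search Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning can compete with the best policy in a misspecified class, using polynomially many episodes, if it resets to exactly that policy's state distribution. If the resets merely cover that distribution, exponentially many episodes may be needed. We determine what happens in between.

Let $\mathcal W$ be the class of candidate density ratios between the two distributions, and let $N(\delta)$ be its $L_1$ packing number. For learners that must stay inside the policy class, and for *every* convex $\mathcal W$, the interaction cost at horizon $H$ is governed by $N(H^{-\Theta(1)})$. It is polynomial if and only if $\mathcal W$ is finite-dimensional, and its exponent is proportional to the dimension. For learners that may leave the class, and for *every* $\mathcal W$, we determine the minimax imitation gap up to a polynomial change in the number of episodes. The cost is then polynomial if and only if $\ln N(\delta)$ is polynomial in $1/\delta$. Both lower bounds hold with a known reward, a queryable expert, and a policy in the class that matches the expert's return.

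## 1 Introduction

Resets let an imitation learner replace global exploration by local search. The learner starts episodes from a reset distribution, such as the expert's states, and improves its policy there (Swamy et al., 2023). Under *misspecification* the expert lies outside the learner's class $\Pi$, and the target becomes the best realizable policy $\pi^\star$. Espinosa-Dice et al. (2025) asked when local search remains efficient in this setting and where it should start. They proposed broadening the resets until they cover $\pi^\star$.

Three cases are well understood:

1. *Exact resets.* If the resets follow the state distribution of $\pi^\star$, local search needs no further assumption (Bagnell et al., 2003).
2. *Coverage with completeness.* If $\Pi$ is approximately closed under policy improvement, covering resets suffice (Kakade & Langford, 2002; Espinosa-Dice et al., 2025).
3. *Coverage alone.* Exponentially many episodes may be needed (Krishnamurthy et al., 2025).

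The first case requires knowing where $\pi^\star$ goes. The second largely excludes misspecification, since completeness on the expert's states implies that some mixture over $\Pi$ is nearly as good as the expert. The third assumes that nothing is known about how the resets differ from the states of $\pi^\star$.

A designer usually has partial knowledge. The resets may mix a few kinds of states in the wrong proportions, or their relevance may vary smoothly with a robot's speed. We therefore ask:

> *How much must a learner know about the states of the best realizable policy in order to imitate efficiently?*

We represent this knowledge by a class $\mathcal W$ of candidate density ratios and answer the question class by class. We first consider learners that return policies from $\Pi$, as the algorithms above do.

> **Contribution 1.** For every convex $\mathcal W$, the cost of imitation inside $\Pi$ is governed by the packing number of $\mathcal W$. Efficient imitation is possible exactly when $\mathcal W$ is finite-dimensional (Theorem 4.1, Corollary 4.2).

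For example, suppose the reset states fall into $D+1$ observable groups. Suppose the states of $\pi^\star$ differ from them only in the weights of the groups, each by at most one percent. Every such learner still needs $H^{\Omega(D)}$ episodes as $H$ grows.

> **Contribution 2.** For every $\mathcal W$, we determine the minimax imitation gap of learners that may leave $\Pi$. Efficient imitation is possible exactly when $\mathcal W$ has polynomial metric entropy (Theorem 5.1, Corollary 5.2).

The lower bounds are the substance of both results, because they must turn an arbitrary class of densities into a hard control problem. The upper bounds are short adaptations of known methods, which we prove to establish tightness.

## 2 Related Work

**Reinforcement Learning.** The closest results concern policy learning with resets. Krishnamurthy et al. (2025, Theorem 3) prove a $2^{\Omega(H)}$ agnostic lower bound under bounded concentrability. Li (2026) extends this to realizable classes and proves an $\exp(\Theta(\sqrt H))$ bound under realizability and pushforward concentrability. These are particular hard families, and they do not decide whether a prescribed ratio class is hard. Jia et al. (2023) characterize generative-model learning by a property of the *policy* class.

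Density-ratio classes have been used together with value classes for policy optimization (Zhan et al., 2022; Amortila et al., 2024) and alone for policy evaluation (van der Laan & Kallus, 2026). We know of no earlier converse that applies to each such class.

**Imitation Learning.** Ross & Bagnell (2010) identified quadratically compounding errors. Rohatgi et al. (2025) study the barriers that misspecification creates for behavior cloning. Viano et al. (2026) use expert queries to replace policy realizability by realizability of the expert's value function. We assume no value class.

**Inverse Reinforcement Learning.** We use the game formulation of Syed & Schapire (2007) and the reset model of Swamy et al. (2023) and Espinosa-Dice et al. (2025). Our lower bounds do not contradict the guarantees of the latter, which contain a completeness error. They show what replacing that error by knowledge of the state distribution costs.

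## 3 Imitation with Imperfect Resets

**Notation.** An MDP has horizon $H$, $A$ actions, unknown dynamics and initial distribution $\mu$. States include their layer. The policy class is $\Pi=\Pi_1\times\dots\times\Pi_H$, and $\mathcal R$ is a class of rewards with values in $[0,1]$. We assume $|\Pi_h|,|\mathcal R|\le B$, where $B\ge2$. Write $J(\pi,r)$ for the expected return and $d_h^\pi$ for the state distribution at layer $h$.

**Goal.** For an expert $\pi_E$, define
$$\operatorname{gap}(\pi)=\max_{r\in\mathcal R}\,[J(\pi_E,r)-J(\pi,r)],\qquad \pi^\star\in\arg\min_{\pi\in\Pi}\operatorname{gap}(\pi).$$
The *excess gap* of a learner with output $\hat\pi$ is $\mathbb E\operatorname{gap}(\hat\pi)-\operatorname{gap}(\pi^\star)$. It is at most $H$.

**Interaction.** There are reset distributions $\rho_1=\mu,\rho_2,\dots,\rho_H$. In an episode the learner chooses $h$, receives a fresh state from $\rho_h$, and acts until layer $H$. An expert demonstration also counts as one episode. In our lower bounds the learner may additionally query the expert at every state it visits during training. Its output is evaluated from $\mu$, without resets or queries.

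An *in-class* learner outputs a distribution over $\Pi$. This includes policies in $\operatorname{conv}\Pi_1\times\dots\times\operatorname{conv}\Pi_H$. An *unrestricted* learner outputs any history-dependent policy.

**Ratio Classes.** Fix a probability space $(\mathcal X,\nu)$ and a constant $C\ge1$. A *ratio class* $\mathcal W$ is a set of probability densities $w:\mathcal X\to[0,C]$ with respect to $\nu$ that contains the constant $1$. We write $x\sim w$ for a draw from $w\nu$.

**Definition 3.1 ($\mathcal W$-Instance).** An instance is a $\mathcal W$-*instance* if each state $s$ has an observed feature $x(s)\in\mathcal X$, this feature has law $\nu$ under every $\rho_h$, and some best realizable policy satisfies
$$d_h^{\pi^\star}(ds)=w_h(x(s))\,\rho_h(ds)\quad\text{with } w_h\in\mathcal W,\quad\text{for all }h.$$

The learner knows $\nu$, $\mathcal W$, $\Pi$ and $\mathcal R$. The class $\{1\}$ describes exact resets. The class of all densities bounded by $C$, with $x(s)=s$, describes coverage alone.

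**Definition 3.2 (Complexity Measures).** Let $N(\delta)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of subsets of $\mathcal W$ whose pairwise $L_1(\nu)$ distances exceed $\delta$. The *entropy numbers* of $\mathcal W$ are
$$e(n)=\inf\{\delta>0:\ln N(\delta)\le n\}.$$
Consider all $\mathcal W$-instances with horizon $H$, $A=4$ and $B=2^H$.

- $T_{\rm in}(H,\varepsilon)$ and $T_{\rm any}(H,\varepsilon)$ are the least $T\ge1$ for which an in-class or unrestricted learner, respectively, guarantees excess gap at most $\varepsilon$ with $T$ episodes.
- $\operatorname{Gap}(H,T)$ is the minimax excess gap of unrestricted learners with $T$ episodes.

Our upper bounds hold for all $A$ and $B$. In all our hard instances, $\mathcal R$ is a single known reward, the resets are the expert's own state distributions, and $\operatorname{gap}(\pi^\star)=0$.

## 4 Local Search Inside the Policy Class

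### 4.1 When Is In-Class Imitation Efficient?

Learning with a function class usually costs the logarithm of its packing number. An in-class imitator pays the packing number itself.

**Theorem 4.1 (In-Class Complexity).** Let $\mathcal W$ be convex, and let $H$ exceed a threshold depending only on $C$. With $N_H=N(1/(320H))$,
$$\frac{1}{H^2}\min\Big\{N(H^{-1/100}),\,2^{H^{1/100}}\Big\}\;\le\;T_{\rm in}(H,H/40)\;\le\;\operatorname{poly}(C,H)\,N_H\ln(2N_H).$$

**Corollary 4.2 (In-Class Dichotomy).** Fix a convex $\mathcal W$.

1. If $\mathcal W$ has finite affine dimension $D$, then $T_{\rm in}(H,\varepsilon)$ is polynomial in $H$ and $1/\varepsilon$. For all large $H$,
$$H^{(D-11)/10}\le T_{\rm in}(H,H/40)\le H^{D+O(1)}.$$
2. If $\mathcal W$ is infinite-dimensional, then $T_{\rm in}(H,H/40)$ grows faster than every polynomial.

### 4.2 Why Must Candidates Be Tested One at a Time?

We first give part of $\mathcal W$ coordinates that the dynamics can both set and read.

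**Definition 4.3 (Chart).** A $(D,\Lambda)$-*chart* consists of an affine map $u\mapsto w[u]$ from $[-1,1]^D$ into $\mathcal W$ and a function $\psi:\mathcal X\to[-\Lambda,\Lambda]^D$ such that $\mathbb E_{x\sim w[u]}\psi(x)=u$ for all $u$.

Necessarily $\Lambda\ge1$. Convex classes with large packing numbers have good charts (Lemma A.1), and any chart yields a hard problem.

**Theorem 4.4 (Lower Bound from a Chart).** Suppose $\mathcal W$ has a $(D,\Lambda)$-chart, $H\ge(20D\Lambda)^{14}$ and $1\le T\le H^{(D-11)/10}$. Then every in-class learner using $T$ episodes has excess gap at least $H/4$ on some $\mathcal W$-instance. This remains true if episodes may also start from any previously visited state.

In the construction, the policy's first decision places the feature *distribution* at a point of a paraboloid inside the chart. A sequence of binary actions then moves it along the paraboloid, and the payoff is highest at the apex. There are $H^{\Omega(D)}$ starting points, each with its own route to the apex. All but one of these pairs trigger a hidden penalty, which is revealed only by completing that pair's route. Repeating the block many times turns a small loss into a gap of order $H$.

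The upper bound runs dynamic programming once for each candidate ratio. It does not need convexity.

**Proposition 4.5 (In-Class Upper Bound).** For every $\mathcal W$ and $\varepsilon\in(0,H]$, some in-class learner has excess gap at most $\varepsilon$ after $\operatorname{poly}(C,A,H,\ln B,1/\varepsilon)\cdot N\ln(2N)$ episodes, where $N=N(\varepsilon/(8H^2))$.

## 5 Local Search Outside the Policy Class

### 5.1 How Much Error Must Compound?

A learner that can choose among its policies according to the state does exponentially better. The next theorem determines how much better, for arbitrary $\mathcal W$.

**Theorem 5.1 (Minimax Imitation Gap).** For every ratio class and every $T$ with $(10CH)^{40}\le T\le2^{H/16}$,
$$\frac1{32}\min\Big\{H,\frac{H^2\,e(T^{15})}{1536\log_2T}\Big\}-T^{-1/8}\;\le\;\operatorname{Gap}(H,T)\;\le\;\min\Big\{H,\frac{32H^2\,e(T^{1/2})}{\log_2T}\Big\}+T^{-1/8}.$$

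**Unresolved Mismatch.** The factor $e(T^{\Theta(1)})$ is the precision to which $T^{\Theta(1)}$ bits can describe the ratio. Any mismatch that can be described this briefly is harmless, however large it is.

**Compounding.** The remaining mismatch compounds quadratically in the horizon. Exhaustive search over $\log T$ consecutive steps reduces it by a factor $\log T$, and no method does essentially better.

**Corollary 5.2 (Unrestricted Dichotomy).** For every fixed $\mathcal W$, the following are equivalent:

1. $\ln N(\delta)\le\operatorname{poly}(1/\delta)$.
2. $T_{\rm any}(H,\varepsilon)\le\operatorname{poly}(H,1/\varepsilon)$.
3. $T_{\rm any}(H,H/40)\le\operatorname{poly}(H)$.

### 5.2 Why Is Every Large Class Hard?

Theorem 5.1 follows from two bounds with free parameters.

**Theorem 5.3 (Lower Bound from Entropy).** Let $\delta\in(0,2]$ and $Z=2000\,CTH/\delta$. Suppose $\ln N(\delta)\ge Z^5$, and let $L$ be an integer with $\log_2Z\le L\le H/4$. Then every learner using $T$ episodes has, on some $\mathcal W$-instance, excess gap at least
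$$\frac H{32}\min\Big\{1,\frac{H\delta}{384L}\Big\}.$$

Large entropy does not by itself make a random ratio undetectable, since its coarse features may be easy to learn. We tilt the uniform distribution on a packing until a moderate sample reveals almost nothing, while the ratio still fluctuates by $\Omega(\delta)$ (Lemma B.1). We then attach to a secret action sequence a payoff correlated with that fluctuation. The sequence is valuable on the states of $\pi^\star$ but looks like any other sequence on reset states.

**Proposition 5.4 (Unrestricted Upper Bound).** Let $N(\delta)<\infty$, $1\le L\le H$, $n\ge1$ and $\Gamma=\ln\big((N(\delta)+1)B^L\big)$. Some learner uses at most $3Hn$ episodes and has excess gap at most
$$\frac{H^2\delta}{L}+H^2\sqrt{\frac{8CA^L\Gamma}{n}}+3H\sqrt{\frac{\ln B}{n}}.$$

### 5.3 Where Should the Learner Be Reset?

The table lists the number of episodes needed for excess gap $H/40$ as $H\to\infty$. Here $H^{\Theta(k)}$ means an exponent between $k/10-O(1)$ and $k+O(1)$.

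| Knowledge of the ratio | In-class | Unrestricted |
|---|---|---|
| Equal to $1$ | $\operatorname{poly}(H)$ | $\operatorname{poly}(H)$ |
| Depends on one of $D+1$ group labels | $H^{\Theta(D)}$ | $\operatorname{poly}(D,H)$ |
| $1$-Lipschitz on $[0,1]^k$ and at most $2$ | $2^{H^{\Theta(1)}}$ | $H^{\Theta(k)}$ |
| Any density on $[0,1]$ that is at most $2$ | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ |

The distance $\|w-w'\|_1$ is twice the total variation distance between $w\nu$ and $w'\nu$. Thus $N$ depends only on the candidate feature distributions, and not on the reference measure used to cover them. **Once the resets cover $\pi^\star$, worst-case tractability is decided by the size of the set of candidate distributions.** A coverage coefficient that is a fixed constant close to $1$ does not suffice.

## 6 Discussion

Without completeness, knowledge of the best realizable policy's states makes imitation efficient under two exact conditions. Inside the policy class, a convex set of candidates must be finite-dimensional. Outside it, the candidates must have polynomial metric entropy.

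The results have limits. They are worst-case over MDPs and policy classes, so other structure can make a particular problem easier. They count episodes and make no claim about running time. The bounds match only up to polynomial changes of scale or budget, and the lower bound of Theorem 4.1 is capped at $2^{H^{1/100}}$. We leave open the in-class complexity of nonconvex classes, and whether Theorem 5.1 persists when visited states can be revisited.

## A Proofs of Section 4

### A.1 Convex Classes Have Charts

**Lemma A.1.** Let $\mathcal W$ be convex. If its affine dimension is at least $D$, it has a $(D,\Lambda)$-chart for some finite $\Lambda$. If $N(\delta)>(10/\delta)^D$ for some $\delta\le1$, it has one with $\Lambda=129CD^2/\delta^2$.

*Proof.* Take linearly independent $f_1,\dots,f_D\in\mathcal W-1$, and let $f_1^*,\dots,f_D^*$ be the dual basis of their span in $L_2(\nu)$. These functions are bounded and have mean zero. Put
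$$w[u]=1+\sum_i\frac{1+u_i}{2D}f_i,\qquad\psi_i=2Df_i^*-1.$$
Convexity gives $w[u]\in\mathcal W$, and $\int\psi_i\,w[u]\,d\nu=u_i$. This proves the first claim.

For the second, suppose a subspace of dimension at most $D$ lies within $L_2$ distance $\delta/4$ of every element of $\mathcal W-1$. Projecting a $\delta$-separated subset of $\mathcal W-1$ onto it gives points that are $\delta/2$-separated in $L_1$ and have $L_1$ norm at most $2+\delta/4$. Comparing volumes of balls gives
$$N(\delta)\le(2+8/\delta)^D\le(10/\delta)^D.\tag{1}$$
So under the hypothesis no such subspace exists.

As in Auerbach's lemma, choose $f_1,\dots,f_D\in\mathcal W-1$ whose parallelepiped has at least half the supremal $L_2$ volume. Each $f_i$ is at distance at least $\delta/8$ from the span of the others. Otherwise, replacing it by an element at distance more than $\delta/4$ would more than double the volume. Hence $\|f_i^*\|_2\le8/\delta$.

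Since $f_i^*=\sum_j\langle f_i^*,f_j^*\rangle f_j$ and $|f_j|\le C$, we get $|f_i^*|\le64CD/\delta^2$ pointwise. The bound on $\psi$ follows. ∎

### A.2 Proof of Theorem 4.4

The hypothesis on $T$ implies $D\ge11$. Set
$$m=\lceil\tfrac1{10}\log_2H\rceil,\qquad L=(D-1)m,\qquad\tau=\frac1{2L},\qquad\zeta=\frac1{4L\Lambda},$$
$$\kappa_j=\frac{(1-\tau)^j}{2D},\qquad\gamma=\frac{4^{-m}}{32DL^2\Lambda^3},\qquad K=\lceil32/\gamma^2\rceil.$$
Then $\kappa_L\ge1/(4D)$ and $2^L\ge H^{(D-1)/10}$. Using $m^5\le132\cdot2^m$ and $32^m\le32\sqrt H$,
$$2K(L+2)\le198L/\gamma^2\le2^{25}(D\Lambda)^7\,32^m\le2^{30}(D\Lambda)^7\sqrt H\le H.\tag{2}$$

**Step 1: Moving Along a Paraboloid.** Let $t_1,\dots,t_L\in\mathbb R^{D-1}$ list the vectors $\zeta2^{-b}\mathbf e_i$ for $i\in[D-1]$ and $b\in[m]$. For $\theta\in\Theta=\{\pm1\}^L$, put $u(\theta)=\sum_j\theta_jt_j$. Distinct strings give points at Euclidean distance at least $2\zeta2^{-m}$.

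We use the classical lifting $F(u)=(u,-|u|^2)$, under which translations become affine maps. It sends $[-2\zeta,2\zeta]^{D-1}$, which contains every point used below, into $[-1,1]^D$.

Write $\psi=(\psi',\psi_D)$. For $j\in[L]$ and $a\in\{\pm1\}$, define
$$q_{j,a}(x)=\frac1\tau\Big(-\kappa_j\,a\,t_j,\;\;2(1-\tau)\,a\,\langle t_j,\psi'(x)\rangle-\kappa_j|t_j|^2\Big).$$
The vector $t_j$ has one nonzero coordinate, of size at most $\zeta/2$. So every coordinate of $q_{j,a}(x)$ is at most $2L(\zeta\Lambda+\zeta^2/4)\le1$ in absolute value.

Let $M_{j,a}$ be the Markov kernel that keeps $x$ with probability $1-\tau$ and otherwise redraws it from $w[q_{j,a}(x)]$. If $x\sim w[\kappa_{j-1}F(u)]$, then $\mathbb E\psi'(x)=\kappa_{j-1}u$, and therefore
$$\tau\,\mathbb Eq_{j,a}(x)=\kappa_j\big(F(u-at_j)-F(u)\big).$$
Because the chart is affine,
$$M_{j,a}\text{ maps }w[\kappa_{j-1}F(u)]\text{ to }w[\kappa_jF(u-at_j)].\tag{3}$$

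**Step 2: The MDP.** Draw a key $\theta^\star$ uniformly from $\Theta$. The actions are $+1$, $-1$ and two copies of an expert action. Every state shows its layer, a feature $x$ and an integer counter, initially zero. Some states also hold a hidden table, which Lemma C.2 encodes in a fully observed state.

There are $K$ consecutive blocks of $L+2$ layers. An action $a\in\{\pm1\}$ has the following effects in each block.

- *Junction layer.* The state shows a fair coin, a uniform index $i\in[D]$ and a uniform vector $v\in\{\pm1\}^\Theta$, all independent. The action creates a new feature $x$ and, independently, a hidden table $z\in\{\pm1\}^\Theta$.
  - On heads, $x\sim w[a\mathbf e_i]$ and $z$ is uniform.
  - On tails, $x\sim w[0]$, $z_\ell=-av_\ell$ for all $\ell\ne\theta^\star$, and $z_{\theta^\star}$ is an independent fair sign.
- *Lock layers $j=1,\dots,L$.* The feature moves by $M_{j,a}$. The table keeps the entries whose index begins with $a$, and that symbol is deleted from their indices. The state does not record past actions.
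- *Readout layer.* One entry $z$ remains. A random sign with mean $\frac12(\psi_D(x)/\Lambda+z)$ is added to the counter. The next state has a fresh $x\sim\nu$ and, unless this is block $K$, fresh junction variables.

After block $K$ the state is frozen under all actions. Each remaining layer pays $1$ if the counter exceeds $-K\gamma/2$, and all other rewards are zero. By (2), at least $H/2$ layers remain.

Under $\rho_h$, the feature has law $\nu$, any table or junction variables are uniform, and the counter is a sum of one fair sign per completed block. These components are independent. During the blocks, the expert action draws the next state from $\rho_{h+1}$. The expert always plays it, so $d_h^{\pi_E}=\rho_h$.

At junctions, $\Pi_h=\{\pi_\theta:\theta\in\Theta\}$. On heads, $\pi_\theta$ plays a random sign with mean $F_i(u(\theta))$. On tails it plays $v_\theta$. At all other layers, $\Pi_h$ consists of the constant actions $\pm1$. Thus $|\Pi_h|\le2^H$.

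**Step 3: Values.** Suppose a policy in $\Pi$ uses $\pi_\theta$ at a junction and the string $\ell$ in the following lock. After the junction, $x\sim w[\kappa_0F(u(\theta))]$. By (3), at the readout $x\sim w[\kappa_LF(u(\theta)-u(\ell))]$.

The entry $z_\ell$ has mean $-1/2$ if $\ell=\theta\ne\theta^\star$, and mean zero otherwise. The expected increment of the counter is therefore
$$-\frac{\kappa_L}{2\Lambda}|u(\theta)-u(\ell)|^2-\frac14\mathbf 1\{\ell=\theta\ne\theta^\star\}.$$
This is zero if $\theta=\ell=\theta^\star$ and at most $-\gamma$ otherwise.

Increments in different blocks are independent. Hence the policy $\pi^\star$ that uses $(\theta^\star,\theta^\star)$ in every block is optimal in $\Pi$. Its increments are fair signs, so its return equals the expert's. By Hoeffding's inequality and $e^{-K\gamma^2/8}<0.02$, it is rewarded with probability at least $0.98$. A policy in $\Pi$ that never uses the lock string $\theta^\star$ is rewarded with probability at most $0.02$.

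Under $\pi_{\theta^\star}$, the signs $-v_{\theta^\star}v_\ell$ for $\ell\ne\theta^\star$ are independent and fair. So on either side of the coin, the table is uniform and independent of the new feature. This persists through the lock. Consequently $d_h^{\pi^\star}$ differs from $\rho_h$ only in the law of the independent component $x$, whose density is $1$ or lies in the chart. We have a $\mathcal W$-instance.

**Step 4: Information.** Consider the null process in which $z_\ell=-av_\ell$ on tails for *every* $\ell$. It does not depend on $\theta^\star$. Call a readout a *hit* if its entry descends from position $\theta^\star$ of a table created at a junction. The real and null processes can be coupled so that all observations agree until the first hit.

After training, draw one policy from the learner's output. The $T$ episodes read at most $TK$ entries, even if they start from previously visited states. The drawn policy names $K$ further lock strings. In the null process all these indices are independent of $\theta^\star$.

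The probability that a hit occurs, or that the drawn policy uses the lock string $\theta^\star$, is thus at most
$$(T+1)K2^{-L}\le2T\cdot\frac H6\cdot H^{-(D-1)/10}\le\frac13.$$
The expected gap is at least $\frac H2\cdot\frac23\cdot0.96=0.32H$. Make the error in Lemma C.2 small enough that this remains above $H/4$. Some fixed key and encoding then attain the bound. ∎

### A.3 Proof of Proposition 4.5

We run the dynamic program of Bagnell et al. (2003) over a net of distributions, as in point-based planning (Hsu et al., 2007).

Put $\eta=\varepsilon/(8H^2)$. Let $\mathcal G$ be a maximal $\eta$-separated subset of $\mathcal W$, together with $1$. There are $g_h\in\mathcal G$ with $\|g_h-w_h\|_1\le\eta$ and $g_1=1$. Fix $r\in\operatorname{conv}\mathcal R$, and divide all returns and value functions by $H$.

Working backward from empty policies at layer $H+1$, we build a suffix $\sigma_{h,g}\in\Pi_h\times\dots\times\Pi_H$ for every $g\in\mathcal G$. For each $g'\in\mathcal G$, run
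$$\big\lceil C^2A^2\eta^{-2}\ln(2H|\mathcal G|^2B/\eta)\big\rceil$$
episodes that draw $s\sim\rho_h$, play a uniform action $a$, and then follow $\sigma_{h+1,g'}$. If $Y$ is the normalized return, the average of $g(x(s))\,A\,\pi_h(a|s)\,Y$ is an unbiased estimate of
$$\mathbb E_{s\sim\rho_h}\big[g(x(s))\,Q_h^{\sigma_{h+1,g'}}(s,\pi_h)\big].$$
Let $\sigma_{h,g}$ be the concatenation $(\pi_h,\sigma_{h+1,g'})$ with the largest estimate. By Hoeffding's inequality, all estimates are within $\eta$ of their means with probability at least $1-\eta$.

On this event, compare $\sigma_{h,g_h}$ with the candidate $(\pi_h^\star,\sigma_{h+1,g_{h+1}})$, and then replace $g_h$ by $w_h$:
$$\mathbb E_{d_h^{\pi^\star}}V_h^{\sigma_{h,g_h}}\ge\mathbb E_{d_h^{\pi^\star}}\frac{r(s,\pi_h^\star)}H+\mathbb E_{d_{h+1}^{\pi^\star}}V_{h+1}^{\sigma_{h+1,g_{h+1}}}-3\eta.$$
Summing over $h$ and accounting for the failure event gives
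$$J(\pi^\star,r)-\mathbb EJ(\sigma_{1,1},r)\le4H^2\eta=\varepsilon/2.$$
Apply Lemma C.1 with $n=\lceil36H^2\varepsilon^{-2}\ln B\rceil$ rounds. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

The upper bound of Theorem 4.1 is Proposition 4.5 with $\varepsilon=H/40$.

For the lower bound, put $\delta=H^{-1/100}$ and $Y=\min\{N(\delta),2^{1/\delta}\}$. Take $H$ large enough that $10/\delta\le H^{1/10}$ and $(2580C)^{14}\le H^{0.3}$. The claim is trivial if $Y\le H^2$.

Otherwise let $D$ be the largest integer with $H^{D/10}<Y$. Then $N(\delta)>(10/\delta)^D$ and $D\le1/\delta$. Lemma A.1 gives a chart with
$$(20D\Lambda)^{14}\le(2580C\delta^{-5})^{14}\le H.$$
By Theorem 4.4, $T_{\rm in}(H,H/40)>H^{(D-11)/10}\ge Y/H^2$.

For the corollary, (1) gives $N(\delta)\le(10/\delta)^D$ in dimension $D$, so Proposition 4.5 gives the upper bounds. The lower bounds follow from Theorem 4.4 and the first claim of Lemma A.1. In infinite dimension they apply for every $D$. ∎

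## B Proofs of Section 5

### B.1 A Random Ratio That Samples Cannot Detect

The next lemma is related to entropy-efficient ways of removing correlations by conditioning or tilting (Raghavendra & Tan, 2012; Eldan, 2020).

**Lemma B.1.** Let $\delta\in(0,2]$, $\lambda\in(0,1/2]$ and $\ln N(\delta)\ge3/\lambda$. There are a finitely supported distribution $P$ on $\mathcal W$, with mean $\bar w$, and functions $\varphi_w:\mathcal X\to[-1,1]$ with the following properties.

1. $\int\varphi_w\,w\,d\nu=\delta/48$ for every $w$ in the support.
2. Fix $p\in[1/2,5/8]$, $\beta\in[0,1/8]$ and $m\ge1$. Draw $w\sim P$. Given $w$, independently draw $m$ points $x'\sim w$ and $m$ pairs $(x,z)$ with $x\sim\nu$ and $z\sim\operatorname{Ber}(p+\beta\varphi_w(x))$. The law of these samples is within total variation $2C^2m^{3/2}\sqrt\lambda/\delta$ of the *null law*, under which all $x'\sim\bar w$, $x\sim\nu$ and $z\sim\operatorname{Ber}(p)$ are independent.

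*Proof.* **Step 1: The Prior.** Let $S\subseteq\mathcal W$ be a finite $\delta$-separated set with $\ln|S|\ge3/\lambda$, and let $U$ be uniform on $S$. Represent $w$ by $v_w(x,t)=\mathbf 1\{t<w(x)\}$, a unit vector in $L_2(\nu\otimes\mathrm{Leb}_{[0,C]})$. Let $P$ maximize
$$\Phi(Q)=\|\mathbb E_Qv_w\|^2-\lambda\operatorname{KL}(Q\|U)$$
over distributions on $S$, and put $\bar v=\mathbb E_Pv_w$.

Define $\Psi(Q)=2\langle\mathbb E_Qv_w,\bar v\rangle-\lambda\operatorname{KL}(Q\|U)$. Then
$$\Phi(Q)=\Psi(Q)-\|\bar v\|^2+\|\mathbb E_Qv_w-\bar v\|^2.$$
So $\Phi(Q)\le\Phi(P)$ gives $\|\mathbb E_Qv_w-\bar v\|^2\le\Psi(P)-\Psi(Q)$. In particular $P$ maximizes $\Psi$. By the Gibbs variational formula, $\Psi(P)-\Psi(Q)=\lambda\operatorname{KL}(Q\|P)$.

If $f(x,\cdot)$ is $M$-Lipschitz on $[0,C]$, then
$$f(x,w(x))=f(x,0)+\int_0^C\partial_tf(x,t)\,v_w(x,t)\,dt.$$
Cauchy–Schwarz now gives, for every $Q$,
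$$\big\|(\mathbb E_Q-\mathbb E_P)\,f(\cdot,w(\cdot))\big\|_{L_1(\nu)}\le M\,\epsilon(Q),\qquad\epsilon(Q):=\sqrt{C\lambda\operatorname{KL}(Q\|P)}.\tag{4}$$

**Step 2: The Prior Is Spread Out.** Since $\Phi(P)\ge\Phi(U)\ge0$, we have $\operatorname{KL}(P\|U)\le1/\lambda$. An atom of mass at least $1/2$ would force $\operatorname{KL}(P\|U)\ge\frac12\ln|S|-\ln2>1/\lambda$, so there is none. At most one element of $S$ is within $\delta/2$ of $\bar w$. Hence $\mathbb E_P\|w-\bar w\|_1\ge\delta/4$.

**Step 3: The Payoffs.** Let $\chi(t)$ be $2t/\delta$ clipped to $[-1,1]$. It satisfies $t\chi(t)\ge|t|-\delta/8$. Define
$$g_w=\chi(w-\bar w)-\mathbb E_{w'\sim P}\,\chi(w'-\bar w),\qquad\gamma_0=\mathbb E_P\langle g_w,w\rangle.$$
Then $|g_w|\le2$ and $\mathbb E_Pg_w=0$. Therefore
$$\gamma_0=\mathbb E_P\langle\chi(w-\bar w),w-\bar w\rangle\ge\delta/8.$$
Put
$$\varphi_w=\frac{\delta}{48\gamma_0}\big(g_w-\langle g_w,w\rangle+\gamma_0\big).$$
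The prefactor is at most $1/6$, and the bracket is at most $6$ in absolute value. Also $\langle\varphi_w,w\rangle=\delta/48$, and $\mathbb E_P\varphi_w=0$ pointwise.

As functions of $w(x)$, the quantities $g_w(x)$ and $w(x)g_w(x)$ have Lipschitz constants at most $2/\delta$ and $2+2C/\delta$. These sum to at most $8C/\delta$. By (4),
$$\|\mathbb E_Q\varphi_w\|_1\le\frac{4C}{3\delta}\,\epsilon(Q),\qquad\|\mathbb E_Qw-\bar w\|_1\le\epsilon(Q).\tag{5}$$

**Step 4: Indistinguishability.** Reveal the $2m$ samples one at a time, and let $Q$ be the current posterior of $w$. The conditional law of the next sample differs from its null law in total variation by $\frac12\|\mathbb E_Qw-\bar w\|_1$ for a point, and by $\beta\|\mathbb E_Q\varphi_w\|_1$ for a pair. By (5), both are at most $(C/\delta)\epsilon(Q)$.

The expectation of $\operatorname{KL}(Q\|P)$ is the mutual information between $w$ and the samples revealed so far. The samples are conditionally independent given $w$. Each point carries at most $\ln C$ nats and each pair at most $\ln2$. The mutual information is thus at most $m\ln(2C)\le mC$, and Jensen's inequality gives $\mathbb E\,\epsilon(Q)\le C\sqrt{\lambda m}$.

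Coupling the $2m$ samples sequentially proves the second claim. ∎

### B.2 Proof of Theorem 5.3

Set
$$K=\Big\lfloor\frac H{4L}\Big\rfloor\ge\frac H{8L},\qquad\gamma=\frac\delta{48},\qquad\beta=\frac18\min\Big\{1,\frac1{K\gamma}\Big\},$$
$$p_k=\frac12+(k-1)\beta\gamma,\qquad\Delta=K\beta\gamma=\frac18\min\{1,K\gamma\}.$$
Then $p_k\in[1/2,5/8]$ for $1\le k\le K+1$. Since $H\ge4$, we also have $\Delta\ge K\delta/(96H)$.

Apply Lemma B.1 with $\lambda=3Z^{-5}$. Independently for $k\in[K]$, draw $w^k\sim P$ and a uniform key $\theta^k\in\{0,1\}^L$. Write $\varphi^k=\varphi_{w^k}$.

**Step 1: The MDP.** Layer 1 is followed by $K$ blocks of $L$ layers and then by a reward phase of at least $H/2$ layers. In the reward phase the state is a visible pair $(x,y)$. It is frozen and pays $y\in\{0,1\}$ at each layer. Earlier states pay nothing. They have a visible feature $x$ and hidden bits $(y,z,b)$, encoded as in Lemma C.2. The bit $b$ is always fresh and fair.

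Every reset draws $x\sim\nu$, and draws the bits as follows.

- At layer 1, $y=z\sim\operatorname{Ber}(1/2)$.
- In block $k$, $y\sim\operatorname{Ber}(p_k)$ and $z\sim\operatorname{Ber}(p_k+\beta\varphi^k(x))$, independently given $x$.
- In the reward phase, $y\sim\operatorname{Ber}(p_{K+1})$.

There are two *ordinary* actions, $0$ and $1$, and two *guessing* actions.

- An ordinary action at position $j$ of block $k$ preserves $(x,y,z)$ if it equals $\theta^k_j$. Otherwise it overwrites $z$ with $y$.
- When an ordinary action leaves a block or layer 1, the resulting $z$ becomes the new $y$. If block $k$ is being entered, we draw $x\sim w^k$ and $z\sim\operatorname{Ber}(p_k+\beta\varphi^k(x))$. If the reward phase is being entered, we draw $x\sim\nu$.
- A guessing action names a value of $b$. If it is correct, the next state is drawn from $\rho_{h+1}$. Otherwise the next state has $x\sim\nu$ and $y=z=0$.

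The expert always guesses correctly, so $d_h^{\pi_E}=\rho_h$. Each $\Pi_h$ consists of the two constant ordinary actions.

Under a policy in $\Pi$, playing the key of block $k$ produces an outgoing bit with mean $p_k+\beta\langle\varphi^k,w^k\rangle=p_{k+1}$. Any other string passes on the incoming bit. So the policy $\pi^\star$ that plays all the keys is optimal in $\Pi$. Like the expert, it is rewarded with probability $p_{K+1}=1/2+\Delta$.

In block $k$, the feature under $\pi^\star$ has density $w^k$. Given $x$, its hidden bits have the same law as under $\rho_h$. The ratio is therefore $w^k$ in block $k$ and $1$ outside the blocks. We have a $\mathcal W$-instance.

**Step 2: Removing the Ratios.** Treat the evaluation of $\hat\pi$ as episode $T+1$. Reveal $b$ in the first $T$ episodes, which accounts for all expert queries and demonstrations.

A *hit* occurs when the learner enters a block by an ordinary action and then plays its entire key. Stop the experiment at the first hit, before that last action is executed. Let $E$ be the event that a hit occurs or the evaluation episode is rewarded.

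The stopped experiment never uses a bit $z$ drawn on ordinary entry to a block, because without a hit that bit is overwritten. It depends on $w^k$ only through the features drawn on ordinary entry and the pairs $(x,z)$ drawn from resets or correct guesses. There are at most $(T+1)L\le TH$ of each kind, and they can be drawn in advance.

Replace these samples by null samples in every block. By Lemma B.1 with $m=TH$, the probability of $E$ changes by at most
$$\frac{2KC^2(TH)^{3/2}\sqrt3}{\delta Z^{5/2}}\le\frac{K\delta}{1000H}\le\frac\Delta8.$$

**Step 3: Removing the Keys.** After this replacement, a reset or correct guess into block $k$ produces independent bits $y,z\sim\operatorname{Ber}(p_k)$, independent of everything else. They affect nothing until the block is left by an ordinary action. Unless a guess has replaced them, one of the two is then passed on, and the choice depends only on the actions and the key. The outgoing bit is thus $\operatorname{Ber}(p_k)$ whatever the actions were.

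Until the first hit, the experiment therefore has the same law as the following process, which does not use the keys.

- A reset or correct guess draws $x\sim\nu$ and a fresh $y$ with its reset marginal.
- A wrong guess draws $x\sim\nu$ and sets $y=0$.
- An ordinary action preserves $y$. It preserves $x$ within a block, redraws it from $\bar w$ on entering a block, and redraws it from $\nu$ on entering the reward phase.

Run this process to completion. Its actions are independent of the keys, so the probability of a hit is at most
$$(T+1)K2^{-L}\le2TK/Z\le\Delta/8.$$

In its evaluation episode, the observations before the reward phase carry no information about $y$ or the bits $b$. If the policy never guesses, the final $y$ has mean $1/2$. If it does guess, its last guess is wrong with probability $1/2$, and then the final $y$ is zero. Either way, the reward probability is at most $1/2$.

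**Step 4: Conclusion.** Make the error in Lemma C.2 at most $\Delta/8$. On average over instances, the learner is rewarded with probability at most $1/2+3\Delta/8$. Its expected gap on some instance is therefore at least
$$\frac H2\cdot\frac{5\Delta}8\ge\frac{H\Delta}4\ge\frac H{32}\min\Big\{1,\frac{H\delta}{384L}\Big\}.\qquad∎$$

### B.3 Proof of Proposition 5.4

We combine no-regret policy iteration (Ross & Bagnell, 2014), specialists (Freund et al., 1997) and the Prod update (Cesa-Bianchi et al., 2007). As in Li (2026), we search over $L$ layers at once.

Let $\mathcal G$ be a maximal $\delta$-separated subset of $\mathcal W$, together with $1$. Split the horizon into $K=\lceil H/L\rceil$ blocks, starting at the layers $h_k=1+(k-1)L$. An *option* $o$ for a block is one element of $\Pi_h$ for each of its layers. We may assume $n\ge2CA^L\Gamma$, since otherwise the claimed bound exceeds $H$.

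**The Learner.** Keep weights $\omega_{k,g,o}$, initially $1$. In round $t$, the policy $\sigma^t$ acts as follows. At a state $s$ of layer $h_k$, it draws an option with probability
$$\sigma_k^t(o|s)\propto\sum_{g\in\mathcal G}\omega_{k,g,o}\,g(x(s))$$
and follows that option through the block. The reward $r_t$ comes from Lemma C.1.

For each $k$, reset to $s\sim\rho_{h_k}$, act uniformly through the block, and then follow $\sigma^t$. Let $Y$ be the return under $r_t$ divided by $H$. Put
$$\hat Q(o)=Y\prod_{h\in\text{block }k}A\,o_h(a_h|s_h),\qquad\xi^t_{k,g,o}=g(x(s))\Big(\hat Q(o)-\sum_{o'}\sigma_k^t(o'|s)\hat Q(o')\Big).$$
At the end of the round, multiply each weight by $1+\alpha\xi^t_{k,g,o}$, where $\alpha=\sqrt{\Gamma/(2CA^Ln)}$. Including the reward update, a round uses $K+2\le3H$ episodes.

**Analysis.** Given $s$, the variable $\hat Q(o)\in[0,A^L]$ has mean $Q_k^t(s,o)\in[0,1]$, the normalized value of following $o$ and then $\sigma^t$. Since $\int g^2d\nu\le C$, we have $\mathbb E\xi^2\le2CA^L$. Also $|\alpha\xi|\le\alpha CA^L\le1/2$.

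By the definition of $\sigma^t$, we have $\sum_{g,o}\omega_{k,g,o}\,\xi^t_{k,g,o}=0$. The total weight in each block is therefore constant, and at most $e^\Gamma$. So $\sum_t\ln(1+\alpha\xi^t_{k,g,o})\le\Gamma$ for every $(k,g,o)$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\frac1n\sum_t\mathbb E\,\xi^t_{k,g,o}\le\frac\Gamma{\alpha n}+2\alpha CA^L=\sqrt{\frac{8CA^L\Gamma}n}.\tag{6}$$

Let $o_k^\star$ be the restriction of $\pi^\star$ to block $k$. Telescoping over blocks gives
$$J(\pi^\star,r_t)-J(\sigma^t,r_t)=H\sum_k\mathbb E_{s\sim\rho_{h_k}}\Big[w_{h_k}(x(s))\big(Q_k^t(s,o_k^\star)-Q_k^t(s,\sigma_k^t)\big)\Big].$$
Replace each $w_{h_k}$ by a nearest element of $\mathcal G$. This costs nothing for $k=1$, and at most $H\delta$ for each of the other $K-1\le H/L$ blocks. Now apply (6) and Lemma C.1. ∎

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

Write $\ell=\log_2T$.

**Upper Bound.** Use Proposition 5.4 with $\delta>e(\sqrt T)$, $L=\lfloor\ell/16\rfloor\ge\ell/32$ and $n=\lfloor T/(3H)\rfloor\ge T/(6H)$. Then $4^L\le T^{1/8}$ and $\Gamma\le2\sqrt T$. The last two terms of the proposition sum to at most
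$$10\sqrt C\,H^{5/2}T^{-3/16}+8H^2T^{-1/2}\le T^{-1/8},$$
because $T^{1/16}\ge(10CH)^{5/2}$. Let $\delta$ decrease to $e(\sqrt T)$.

**Lower Bound.** An instance with zero reward shows that $\operatorname{Gap}\ge0$. This proves the claim when $e(T^{15})\le1/T$.

Otherwise take $1/T\le\delta<e(T^{15})\le2$. Then $Z\le T^3$ and $\ln N(\delta)>T^{15}\ge Z^5$. Apply Theorem 5.3 with $L=\lceil3\ell\rceil\le4\ell\le H/4$, and let $\delta$ increase to $e(T^{15})$.

**The Dichotomy.** Statement 1 implies statement 2 by Proposition 5.4 with $L=1$ and $\delta=\varepsilon/(2H^2)$. Statement 2 implies statement 3.

Suppose statement 3 holds, so that $T=H^a$ episodes suffice for some integer $a$ and all large $H$. For small $\delta$, take $H=\lceil\delta^{-2}\rceil$ and $L=\lceil\log_2Z\rceil=O(\log(1/\delta))$. Then $L\le H/4$ and $H\delta\ge384L$. If $\ln N(\delta)\ge Z^5$, Theorem 5.3 would force an excess gap of at least $H/32>H/40$. Hence $\ln N(\delta)<Z^5=\operatorname{poly}(1/\delta)$. ∎

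### B.5 The Table in Section 5.3

Uniform exploration with importance sampling evaluates all of $\Pi$ in $2^{O(H)}$ episodes, which bounds every entry. The first two rows follow from Corollary 4.2, equation (1) and Proposition 5.4.

For Lipschitz densities, $\ln N(\delta)\asymp\delta^{-k}$ (Kolmogorov & Tikhomirov, 1959). Theorem 4.1 gives the in-class entry. The unrestricted entry follows from Proposition 5.4, and from Theorem 5.3 with $\delta=H^{-1/2}$, $T\le H^{k/10-2}$ and $L=\lceil\log_2Z\rceil$.

In the last row, the Rademacher functions show that $N(1/2)=\infty$. Apply Theorem 5.3 with $\delta=1/2$ and $L=\lfloor H/768\rfloor$.

## C Useful Lemmas

**Lemma C.1 (Reward Player; after Syed & Schapire, 2007).** Using one demonstration and one rollout per round, rewards $r_1,\dots,r_n\in\operatorname{conv}\mathcal R$ can be chosen online with the following guarantee. For any adaptively chosen policies $\sigma^1,\dots,\sigma^n$, their uniform mixture $\bar\sigma$ satisfies
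$$\mathbb E\operatorname{gap}(\bar\sigma)\le\operatorname{gap}(\pi^\star)+\frac1n\sum_t\mathbb E\big[J(\pi^\star,r_t)-J(\sigma^t,r_t)\big]+3H\sqrt{\frac{\ln B}n}.$$

*Proof.* Let $\hat G_t(r)\in[-H,H]$ be the return of a fresh demonstration minus that of a fresh rollout of $\sigma^t$. Its conditional mean is $G_t(r)=J(\pi_E,r)-J(\sigma^t,r)$.

Choose $r_t$ by exponential weights on these gains. The regret is at most $H\sqrt{2n\ln B}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hoeffding's lemma gives the same bound on $\mathbb E\max_r\sum_t(G_t-\hat G_t)(r)$. Hence
$$\mathbb E\operatorname{gap}(\bar\sigma)\le\frac1n\sum_t\mathbb EG_t(r_t)+3H\sqrt{\frac{\ln B}n}.$$
Finally, $J(\pi_E,r_t)-J(\pi^\star,r_t)\le\operatorname{gap}(\pi^\star)$. ∎

**Lemma C.2 (Random Encoding; after Sekhari et al., 2021).** Suppose states have a hidden component $z$ in a finite set $\mathcal Z$. Partition $M|\mathcal Z|$ labels uniformly at random into classes $U_z$ of size $M$. Whenever a state is generated, replace $z$ by a uniform label from $U_z$.

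For each partition this gives a fully observed MDP. Averaged over the partition, an interaction that generates at most $n$ states is within total variation $n^2/M$ of one in which the labels are independent uniform noise.

*Proof.* Condition on all hidden values so far, including the new one, and on the $j<n$ earlier labels. The new label repeats an earlier one with probability at most $j/M$. Otherwise, by symmetry, it is uniform on the unseen labels. An independent uniform label has both properties too, so the two laws are within total variation $j/M$. Sum over $j$. ∎

The encoding preserves returns and density ratios, and $M$ may be taken arbitrarily large.
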